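# HEREDITARY DISCREPANCY DETERMINES, UP TO LOGARITHMS, THE REGRET OF ONLINE SEMI-INFINITE LINEAR PROGRAMMING UNDER A LINEAR ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online semi-infinite linear programming with bounded i.i.d. requests and budgets proportional to the horizon $T$. Recent work obtains $O(q\log T)$ regret when a $q$-dimensional projection of the dual satisfies a linear error bound, but it enforces only $q$ averaged constraints. We ask how much of this rate survives when every constraint must hold. We impose the error bound on the exact dual, with constant $\lambda\le 1/100$, and measure distance by the prices charged to requests. For every class of coefficient functions containing the constant function one, the minimax regret is, up to powers of $\log T$,
$$\max_{k\le T}\ \mathrm{disc}_k\cdot\min\{1/\lambda,\sqrt{T/k}\},$$
where $\mathrm{disc}_k$ is the hereditary discrepancy of the class. One policy attains this rate without violation and without knowing the class, the distribution or $\lambda$. The lower bound holds even for fractional policies that know the distribution. If $\lambda$ is fixed and $\mathrm{disc}_k=\Theta(k^\gamma)$ with $0<\gamma<1$, the minimax regret is $\Theta(T^\gamma)$, with no logarithmic gap. For $\beta$-Hölder coefficients on $[0,1]^D$ and fixed $\lambda$, it is polylogarithmic exactly when $\beta\ge D/2$, and is $\Theta(T^{1/2-\beta/D})$ otherwise.

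## 1 INTRODUCTION

In an online semi-infinite linear program, requests arrive one at a time. Each offers a reward $r_t$ and consumes $a_t(s)$ units of every resource $s$ in a possibly infinite set $\mathcal S$. The decision maker must answer immediately and is compared with the best allocation in hindsight.

Anonymous (2027) approaches this problem by representing the dual measure with $q$ nonnegative basis functions. The strongest result there, Theorem 4, improves the regret from $O(q\sqrt T)$ to $O(q\log T)$ under a linear error bound. Its feasibility guarantee covers only the $q$ projected constraints. The bound on exact violation has an extra term proportional to $T$ times the approximation error of the basis. It is therefore unclear whether the fast rate belongs to the semi-infinite problem or only to its projection.

We show that the answer depends on hereditary discrepancy, which measures how evenly any list of requests can be split in two. An error bound means that some requests are worth exactly their dual price. A policy can accept or reject these at no cost, and so use them to offset fluctuations in consumption. Discrepancy measures how accurately this can be done on all resources at once.

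**Table 1:** Results for budgets proportional to $T$. Here $m$ is the number of constraints and $q$ the basis size. Our rows are minimax rates under Assumptions 1 and 2 with $\lambda\le1/100$. In the last two rows $\lambda$ is fixed.

| Work | Setting | Regret | Feasibility |
|---|---|---|---|
| Kesselheim et al. (2014) | $m$ constraints | $O(\sqrt{T\log m})$ | exact |
| Li & Zhang (2026) | finitely many types and constraints | instance-dependent $O(1)$ | exact |
| Anonymous (2027) | projected error bound | $O(q\log T)$ | projected |
| This work | any class | $\widetilde\Theta(\max_{k\le T}\mathrm{disc}_k\min\{1/\lambda,\sqrt{T/k}\})$ | exact |
| This work | halfspaces in $\mathbb R^D$, $D\ge2$ | $\Theta(T^{1/2-1/(2D)})$ | exact |
| This work | $\beta$-Hölder, $\beta<D/2$ | $\Theta(T^{1/2-\beta/D})$ | exact |

**Contributions.** First, we formulate the linear error bound without a basis, and give an exactly feasible policy whose regret under this condition is controlled by discrepancy (Theorem 1).

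Second, we prove a lower bound for every class that matches this guarantee up to logarithms, jointly in $T$ and $\lambda\le 1/100$ (Theorem 2). It bounds regret plus exact violation, so it also applies to projected methods with any basis.

Third, we remove the logarithmic gap when $\lambda$ is fixed and discrepancy grows polynomially (Theorem 3). For example, Lipschitz coefficients on a three-dimensional cube have minimax regret $\Theta(T^{1/6})$. We also give a class with bounded discrepancy and regret $\Omega(\log T)$, so the general characterization must lose a logarithm (Proposition 1).

**Relation to prior work.** Fast rates in online LP are usually proved for a fixed number of constraints, with constants that depend on that number. Online discrepancy theory handles many constraints, but has no rewards or hindsight optimum. We combine tools from both areas. Appendix A reviews them and identifies the ideas we borrow.

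## 2 PROBLEM FORMULATION

Let $\mathcal S$ be a compact metric space. Throughout, $\mathcal A\subseteq C(\mathcal S;[0,1])$ is a class containing the constant function $\mathbf 1$. Given a budget rate $d\in C(\mathcal S)$, the offline problem is
$$\mathrm{OPT}=\max\Big\{\sum_{t=1}^T r_tx_t:\ x\in[0,1]^T,\ \sum_{t=1}^T a_t(s)x_t\le Td(s)\ \ \forall s\in\mathcal S\Big\}.$$
A policy $\pi$ knows $T$ and $d$, and chooses $x_t$ after seeing the first $t$ requests. Its regret and exact violation are
$$\mathrm{Reg}_T(\pi)=\mathbb E\Big[\mathrm{OPT}-\sum_t r_tx_t\Big],\qquad v(\pi)=\mathbb E\max_{s}\Big(\sum_t a_t(s)x_t-Td(s)\Big)^+.$$

**Assumption 1 (Bounded stochastic input).** The requests $(r_t,a_t)\in[0,1]\times\mathcal A$ are i.i.d. with law $\mathcal P$, and $1/4\le d\le1$.

For a signed measure $u$ on $\mathcal S$, write $\langle a,u\rangle=\int a\,du$. The population dual objective and the price seminorm are
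$$f(u)=\langle d,u\rangle+\mathbb E(r-\langle a,u\rangle)^+,\qquad \|u\|_{\mathcal P}=\mathbb E|\langle a,u\rangle|.$$

**Assumption 2 (Linear error bound).** There is a finite measure $u^\star\ge0$ such that $f(u)-f(u^\star)\ge\lambda\|u-u^\star\|_{\mathcal P}$ for all finite measures $u\ge0$.

**Remark 1.** This is a basis-free counterpart of Assumption 4 in Anonymous (2027). When $|\mathcal S|=q$, the unregularized form of that assumption with constant $\lambda'$ implies ours with $\lambda=\lambda'/\sqrt q$. Ours also holds on any $\mathcal S$ if all requests pay a common tariff $r=\langle a,u^\star\rangle$ and $d=\theta\,\mathbb Ea$, with $\lambda=\min\{\theta,1-\theta\}$.

Total variation would not be a useful distance here. If $\mathcal S$ has no isolated points and $u^\star\ne0$, then $u^\star$ is a weak limit of nonnegative measures singular to it, along which $f$ tends to $f(u^\star)$.

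Let $\Xi_\lambda$ be the set of instances $(d,\mathcal P)$ satisfying both assumptions. Define
$$\mathcal R_T(\mathcal A,\lambda)=\inf_\pi\sup_{\Xi_\lambda}\mathrm{Reg}_T(\pi),$$
where $\pi$ ranges over policies that never violate a constraint. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

## 3 DISCREPANCY AND DUAL PRICES

The hereditary discrepancy of $\mathcal A$ is
$$\mathrm{disc}_n=\max_{k\le n}\ \sup_{a_1,\dots,a_k\in\mathcal A}\ \min_{\sigma\in\{\pm1\}^k}\Big\|\sum_i\sigma_ia_i\Big\|_\infty .$$
Our proofs use a dual quantity. The prices that probability measures assign to $k$ requests form the compact convex set
$$K(a_1,\dots,a_k)=\{(\langle a_i,u\rangle)_{i\le k}:u\ge0,\ u(\mathcal S)=1\}.$$
For $k\ge2$, let $\varepsilon_k$ be the supremum of the $\varepsilon\ge0$ for which some such set contains a translate of $[-\varepsilon,\varepsilon]^k$. Set $\varepsilon_1=1/2$. The sequence $\varepsilon_k$ is nonincreasing.

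**Lemma 1 (Discrepancy and price cubes).** *For every $n$,*
$$n\varepsilon_n\le \mathrm{disc}_n\le C\sum_{k=1}^n\varepsilon_k\log^3(en/k).$$

Our rates are expressed through
$$\omega_k=\min\{1/\lambda,\sqrt{T/k}\},\qquad \Psi_T=\max_{k\le T}\mathrm{disc}_k\,\omega_k .$$

## 4 AN EXACTLY FEASIBLE ALGORITHM

Divide the horizon into epochs whose lengths $n_1,\dots,n_J$ are powers of two. We require that $n_1=n_J=1$, that consecutive lengths differ by a factor of at most two, and that each length occurs at most three times. To obtain such a division, take the longest sequence $1,2,\dots,2^h,\dots,2,1$ with sum at most $T$. The remainder is less than $3\cdot2^h$ and can be covered by repeating entries.

Each epoch uses the preceding epoch as data and corrects the overshoot of the epoch before that. This lag makes the data independent of the corrected budget.

**Algorithm 1** Lagged re-solving

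1. **Input:** horizon $T$ and budget rate $d$. Set $G_{-1}=G_0=0$.
2. **For** each epoch $j=1,\dots,J$:
   - Set $b_j=\max\{d/2,\ d-G_{j-2}/n_j\}$ pointwise.
   - **For** each period $t$ in epoch $j$:
     - Let $W_t$ consist of the periods up to and including $t$ in epochs $j-1$ and $j$.
     - Maximize $\sum_{k\in W_t}r_ky_k$ over $y\in[0,1]^{W_t}$ subject to $\sum_{k\in W_t}a_ky_k\le|W_t|\,b_j$. Let $y^{(t)}$ be the maximizer of least Euclidean norm.
     - Draw a tentative decision $X_t\sim\mathrm{Bernoulli}(y^{(t)}_t)$.
     - Set $x_t=X_t$ if total consumption then stays at most $Td$. Otherwise set $x_t=0$.
   - Record $G_j=\sum_{t\text{ in epoch }j}a_tX_t-n_jb_j$.

**Theorem 1 (Regret with exact feasibility).** *Under Assumptions 1 and 2 with $0<\lambda\le1$, Algorithm 1 makes binary decisions, violates no constraint, and satisfies*
$$\mathrm{Reg}_T\le C\sum_{k=1}^T\varepsilon_k\,\omega_k\log^3(eT/k)\le C\,\Psi_T\log^4(eT).$$

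## 5 MATCHING LOWER BOUNDS

A cube of prices lets us place $k$ multisecretary problems inside one semi-infinite LP. Fix $p\in(0,1/25]$ and $k$ with $\varepsilon_k>0$, and put $\varepsilon=\varepsilon_k/2$. We define an instance $\mathcal I(k,p)$.

For $k\ge2$, choose $a_1,\dots,a_k$ and a cube $v^\circ+[-\varepsilon,\varepsilon]^k\subseteq K(a_1,\dots,a_k)$. Let $u^\star$ be a probability measure with prices $v^\circ$. The requests are as follows.

| Request | $(r,a)$ | Probability |
|---|---|---|
| filler | $(1,\mathbf 1)$ | $1/2$ |
| high, type $i$ | $(v_i^\circ+\varepsilon,a_i)$ | $(1-p)/(4k)$ |
| tied, type $i$ | $(v_i^\circ,a_i)$ | $p/(2k)$ |
| low, type $i$ | $(v_i^\circ-\varepsilon,a_i)$ | $(1-p)/(4k)$ |

The budget rate is $d=\frac12\mathbb Ea\ge\frac14$.

For $k=1$, all requests have $a=\mathbf 1$, the budget rate is $1/4$, and $u^\star$ has mass $1/2$. The reward is $3/4$ (high) with probability $(1-p)/4$, is $1/2$ (tied) with probability $p/2$, and is $1/4$ (low) otherwise.

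**Lemma 2 (Online loss).** *The instance $\mathcal I(k,p)$ lies in $\Xi_{p/4}$. If $T\ge k/p^2$, every policy satisfies*
$$Tf(u^\star)-\mathbb E\sum_tr_tx_t+v(\pi)\ge \frac{k\varepsilon_k}{400\,p}.$$

To turn this into a regret bound, we show that the hindsight optimum avoids the loss.

**Theorem 2 (Lower bound for every class).** *There is an absolute $T_0$ such that, for every $\mathcal A$, every $0<\lambda\le1/100$ and every $T\ge T_0$, some finitely supported instance in $\Xi_\lambda$ forces*
$$\mathrm{Reg}_T(\pi)+v(\pi)\ \ge\ \frac{c}{\log T}\max_{k\le T}k\varepsilon_k\omega_k\ \ge\ \frac{c'\,\Psi_T}{\log^5T}$$
*for every policy, including randomized and fractional policies that know $\mathcal P$. Hence $\mathcal R_T(\mathcal A,\lambda)=\widetilde\Theta(\Psi_T)$.*

**Theorem 3 (Exact order).** *Suppose $\mathrm{disc}_n=\Theta(n^\gamma)$ with $0<\gamma<1$, and fix $0<\lambda\le1/100$. Then $\mathcal R_T(\mathcal A,\lambda)=\Theta(T^\gamma)$, with constants depending on $\mathcal A$ and $\lambda$. The lower bound also holds for $\mathrm{Reg}_T(\pi)+v(\pi)$ over all policies.*

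## 6 WHEN FAST RATES SURVIVE

In the geometric examples below, a request is a rational point $z\in\mathbb Q^D$, a constraint is a region $s$, and $a_z(s)=\mathbb 1\{z\in s\}$. We take $\mathcal S$ to be the closure of the regions in $\{0,1\}^{\mathbb Q^D}$ and add $\mathbf 1$ to the class.

The $\beta$-Hölder class consists of functions $[0,1]^D\to[0,1]$ whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by one. The derivatives of the highest order must be Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

**Corollary 1.** *Fix $D$, $\beta>0$ and $0<\lambda\le1/100$. Then $\mathcal R_T(\mathcal A,\lambda)$ is*

1. *$\Theta(T^{1/2-1/(2D)})$ for halfspaces, when $D\ge2$;*
2. *at most polylogarithmic in $T$ for axis-parallel boxes;*
3. *$\Theta(T^{1/2-\beta/D})$ for the $\beta$-Hölder class when $\beta<D/2$, and at most polylogarithmic when $\beta\ge D/2$.*

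In the polynomial cases, any policy with polylogarithmic regret on the hard instances has polynomial exact violation. No choice of basis avoids this. Even bounded discrepancy does not give bounded regret.

**Proposition 1 (A logarithm is necessary).** *There is a class with $\mathrm{disc}_n\le2$ for all $n$ and $\mathcal R_T(\mathcal A,1/4)=\Omega(\log T)$.*

## 7 CONCLUSION

Under a linear error bound on the exact dual, hereditary discrepancy determines the minimax regret with exact feasibility, up to logarithmic factors. For fixed $\lambda\le1/100$, polylogarithmic regret is attainable precisely for the classes with polylogarithmic discrepancy.

The results have three limits. They concern i.i.d. arrivals only. The lower bounds are minimax, so the hard instance depends on $T$. Finally, Algorithm 1 solves a semi-infinite LP in every period, and we make no claim about its running time.

## A RELATED LITERATURE

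**Online linear programming.** Function approximation for infinitely many constraints is studied by Zong & Jiang (2026) and Anonymous (2027). For finitely many types and constraints, constant or logarithmic regret is known (Jasin & Kumar, 2012; Gao et al., 2025; Li & Zhang, 2026). Those bounds are not uniform in the size of the instance.

Algorithm 1 borrows from Kesselheim et al. (2014) the idea of rounding the current coordinate of a scaled LP, together with its analysis in reverse time. Geometric re-solving schedules appear in Jasin & Kumar (2012).

**Lower bounds.** Our instance with $k=1$ is a version of the multisecretary example of Arlotto & Gurvich (2019). Agrawal et al. (2014) pack many hard subproblems into one specially designed LP. We embed such subproblems in an arbitrary class while keeping the error bound and controlling the hindsight optimum.

**Discrepancy.** Online balancing is studied by Dwivedi et al. (2019), Bansal et al. (2021) and Kulkarni et al. (2024). Their lower bounds on signed sums do not bound our regret, since our decisions may be fractional and the hindsight optimum faces the same fluctuations.

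Lemma 1 is close to the volumetric characterization of hereditary discrepancy by Dadush et al. (2018), and to the links with combinatorial dimension in Mendelson (2011). Its proof follows Rothvoss (2017) in correcting a random vector to obtain a partial coloring. We prove it only to have the precise form we need.

**Offset processes.** Symmetrization with a negative offset follows Liang et al. (2015), where the offset is quadratic. A linear error bound produces an $\ell_1$ offset. We control it with the entropy theorem of Rudelson & Vershynin (2006).

## B OMITTED PROOFS

The proofs use Lemmas 4 and 5, proved independently in Appendix C. They are stated in terms of
$$\Lambda_\kappa(n)=\sum_{k=1}^n\varepsilon_k\log^2(en/k)\min\{1/\kappa,\sqrt{n/k}\},\qquad 0<\kappa\le1 .$$
This quantity is nondecreasing in $n$ and nonincreasing in $\kappa$. It satisfies $\Lambda_{c\kappa}\le\Lambda_\kappa/c$ for $c\le1$.

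Let $\mathcal U=\{u\ge0:u(\mathcal S)\le8\}$. Since $u^\star(\mathcal S)/4\le f(u^\star)\le f(0)\le1$, we have $u^\star\in\mathcal U$. By the minimax theorem, the LP on $n$ requests with continuous budget rate $b\ge1/8$ has value
$$\min_{u\in\mathcal U}\Big\{n\langle b,u\rangle+\sum_{k=1}^n(r_k-\langle a_k,u\rangle)^+\Big\}.\tag{1}$$
The restriction to $\mathcal U$ is valid because any larger measure does worse than $u=0$. In particular, $\mathbb E\,\mathrm{OPT}\le Tf(u^\star)$.

### B.1 Proof of Lemma 1

Suppose $K(a_1,\dots,a_n)$ contains a cube of half-width $\varepsilon$. The functional $\langle y,\cdot\rangle$ varies by $2\varepsilon\|y\|_1$ on that cube, so
$$\Big\|\sum_i y_ia_i\Big\|_\infty\ge\varepsilon\|y\|_1\qquad\text{for all }y\in\mathbb R^n.\tag{2}$$
Together with $\mathrm{disc}_1=1$, this proves the first inequality.

**Step 1: A fractional coloring.** Fix $m$ requests and uniform random signs $\sigma$. Let $V$ be the set of their price vectors under signed measures of total variation at most one. The minimax theorem gives
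$$\min_{\|z\|_\infty\le1/2}\Big\|\sum_i(\sigma_i-z_i)a_i\Big\|_\infty=\max_{v\in V}\big\{\langle\sigma,v\rangle-\tfrac12\|v\|_1\big\}.$$
By Lemma 4(a), there is a vector $y$ with $\frac12\le|y_i|\le\frac32$ and $\|\sum_iy_ia_i\|_\infty\le C\Lambda_1(m)$.

**Step 2: Iteration.** Start from $x=0\in\mathbb R^n$. In each round, put $\delta_i=1-|x_i|$ and $I_j=\{i:2^{-j-1}<\delta_i\le2^{-j}\}$ for $j\ge0$. On each nonempty $I_j$, take $y$ from Step 1 and add $\pm2^{-j-2}y$ to $x$. Coordinate $i$ moves by some $h_i\in[\delta_i/8,3\delta_i/4]$.

Let $\phi(x)=\sqrt{1-x^2}$, so that $\sqrt{\delta_i}\le\phi(x_i)\le\sqrt{2\delta_i}$. On $[x_i-h_i,x_i+h_i]$ we have $\phi''\le-(4\delta_i)^{-3/2}$. Hence the average of $\phi(x_i\pm h_i)$ is at most
$$\phi(x_i)-\sqrt{\delta_i}/1024\le\theta\,\phi(x_i),\qquad \theta=1-1/1500 .$$
Choose the better sign on each $I_j$. After $\ell$ rounds, $\sum_i\phi(x_i)\le\theta^\ell n$, and so $|I_j|\le2^{(j+1)/2}\theta^\ell n$. Thus $|I_j|\ge k$ in at most $C(j+\log(en/k))$ rounds.

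Stop when $\sum_i\delta_i\le1$ and round to signs. The resulting signed sum has norm at most
$$1+C\sum_{k\le n}\varepsilon_k\log^2(en/k)\sum_{j\ge0}2^{-j}\big(j+\log(en/k)\big).$$
Since $\varepsilon_1=1/2$, the second inequality follows. ∎

### B.2 Proof of Theorem 1

Feasibility holds by construction. Set $n_j=0$ for $j\notin\{1,\dots,J\}$ and $M_j=n_{j-1}+n_j$. The epoch lengths give
$$\sum_{t\text{ in epoch }j}\frac1{|W_t|}\le2,\qquad M_j\le12\,n_{j+2}\quad(j\le J-2).\tag{3}$$
The rate $b_j$ depends only on epochs up to $j-2$. It is therefore independent of the requests in epochs $j-1$ and $j$. Define $N_{-1}=N_0=0$ and
$$N_j=\sum_{t\text{ in epoch }j}\Big(a_tX_t-\frac1{|W_t|}\sum_{k\in W_t}a_ky^{(t)}_k\Big).$$
Feasibility of $y^{(t)}$ implies $G_j\le N_j$ pointwise.

**Step 1: The coefficients of $N_j$ are subgaussian.** Generate the requests of epochs $j-1$ and $j$ by drawing $M_j$ labeled i.i.d. requests and ordering them by an independent uniform permutation $\varrho$. Condition on the labeled requests and on $b_j$. Collecting terms by label, write $N_j=\sum_{k\le M_j}\xi_ka_k$.

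Reveal labels and tentative decisions backwards, from position $M_j$ to position $n_{j-1}+1$. Just before position $i$ is revealed, the set of the first $i$ labels is known. So is the LP solution at that position, which does not depend on their order. The label $\varrho(i)$ is uniform on this set.

Thus, for $\theta\in\mathbb R^{M_j}$, we have $\langle\theta,\xi\rangle=\sum_iY_i$, where $Y_i$ is $X_i\theta_{\varrho(i)}$ minus its conditional mean. In particular, $\mathbb EN_j=0$. The squared conditional mean and the conditional variance are each at most $\|\theta\|_2^2/i$. By (3), $\sum_iY_i^2\le6\|\theta\|_2^2$ on every path.

For all real $y$ we have $e^{y-y^2}\le1+y+y^2$. For $y\ge-1/2$ this follows from $e^{y-y^2}\le1+y$. For smaller $y$, the left side is below $3/4$ and the right side is not. Applying this inequality conditionally gives $\mathbb E\exp(\sum_i(Y_i-Y_i^2))\le\exp(2\|\theta\|_2^2)$. Therefore
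$$\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{8\|\theta\|_2^2}.\tag{4}$$

**Step 2: The cost of a correction.** For $j\le J-2$, define
$$A_j=\sup_{u\in\mathcal U}\Big\{\langle N_j,u-u^\star\rangle-\tfrac\lambda2n_{j+2}\|u-u^\star\|_{\mathcal P}\Big\},$$
so that $A_{-1}=A_0=0$. For $j\ge1$, write $v(u)=(\langle a_k,u-u^\star\rangle)_{k\le M_j}$. By (3),
$$A_j\le\sup_u\Big\{\langle\xi,v(u)\rangle-\tfrac\lambda{48}\|v(u)\|_1\Big\}+\tfrac\lambda{48}\sup_u\Big\{\|v(u)\|_1-2M_j\|u-u^\star\|_{\mathcal P}\Big\}.$$
Bound the first term by (4) and Lemma 4(a). Bound the second by Lemma 5 with $g_u=-|\langle a,u-u^\star\rangle|$ and $\kappa=1$. This gives $\mathbb EA_j\le C\Lambda_\lambda(M_j)$.

**Step 3: Tentative reward.** Let $t$ lie in epoch $j$ and put $i=|W_t|$. Write $P_i$ for the empirical mean over $W_t$, $P$ for the population mean, and $\mathrm{LP}_t$ for the value of the LP solved at time $t$. Exchangeability given $b_j$ yields $\mathbb E[r_tX_t]=\mathbb E[\mathrm{LP}_t]/i$.

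Set $g_u=(r-\langle a,u\rangle)^+-(r-\langle a,u^\star\rangle)^+$. Then $P|g_u|\le\|u-u^\star\|_{\mathcal P}$. Combining (1), the bound $b_j\ge d-N_{j-2}/n_j$ and Assumption 2, we get
$$\frac{\mathrm{LP}_t}i\ge f(u^\star)-\frac{\langle N_{j-2},u^\star\rangle}{n_j}+(P_i-P)(r-\langle a,u^\star\rangle)^+-\frac{A_{j-2}}{n_j}-\sup_{u\in\mathcal U}\Big\{(P-P_i)g_u-\tfrac\lambda2P|g_u|\Big\}.$$
The second and third terms have mean zero. By Lemma 5, the supremum has mean at most $C\Lambda_\lambda(M_j)/i$. Summing over $t$ and using (3),
$$\mathbb E\sum_tr_tX_t\ge Tf(u^\star)-C\sum_j\Lambda_\lambda(M_j).\tag{5}$$

**Step 4: Requests that do not fit.** Let $Q_j=(\max_sN_j(s)-n_{j+2}/8)^+$ and $Q=\sum_{j=1}^JQ_j$. For $j\le J-2$, (3) gives
$$Q_j\le\sup_s\Big(\sum_k\xi_ka_k(s)-\tfrac1{96}\sum_ka_k(s)\Big)^+ .$$
Hence $\mathbb EQ_j\le C\Lambda_1(M_j)$ by Lemma 4(a). In the last two epochs, $Q_j\le n_j\le2$.

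Since $d\ge1/4$, we have $G_j\le n_{j+2}d/2+Q_j$. The definition of $b_{j+2}$ then gives $n_{j+2}b_{j+2}+G_j\le n_{j+2}d+Q_j$ for $j\le J-2$. With $t_j=n_1+\dots+n_j$, it follows that
$$\sum_{t\le t_j}a_tX_t=\sum_{l\le j}(n_lb_l+G_l)\le t_jd+\frac{(n_{j+1}+n_{j+2})d}2+Q\le Td-\frac{T-t_j}8+Q .$$
So every tentative decision through epoch $j$ is executed whenever $T-t_j\ge8Q$. If $j$ is the first epoch where this condition fails, the number of overruled decisions is at most
$$n_j+T-t_j\le3(T-t_j)+1\le24Q+1 .$$

**Step 5: Summation.** By (5) and Step 4, the regret is at most $C\sum_j\Lambda_\lambda(M_j)$. Since $M_j\le\min\{T,3n_j\}$, at most $C\log(eT/k)$ epochs have $M_j\ge k$. This proves the first bound. The second follows from $\varepsilon_k\le\mathrm{disc}_k/k$. ∎

### B.3 Proof of Lemma 2

**Step 1: The error bound.** For $k\ge2$, the identity $d=\frac12\mathbb Ea$ gives
$$f(u)=\tfrac12\mathbb Er+\tfrac12\mathbb E|r-\langle a,u\rangle| .$$
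For each type, the combined contribution of high and low requests is minimized at $u^\star$. Hence
$$f(u)-f(u^\star)\ge\frac14|\langle\mathbf 1,u-u^\star\rangle|+\frac p{4k}\sum_i|\langle a_i,u-u^\star\rangle|\ge\frac p2\|u-u^\star\|_{\mathcal P}.$$
For $k=1$, $f$ is a convex function of the mass of $u$, with one-sided derivatives $\pm p/4$ at $1/2$.

**Step 2: A pathwise inequality.** Put
$$F=T\langle d,u^\star\rangle+\sum_t(r_t-\langle a_t,u^\star\rangle)^+,\qquad\text{so that}\quad \mathbb EF=Tf(u^\star).$$
Fix any decisions. Let $e_i$ be the rejected amount of high requests plus the accepted amount of low requests of type $i$. Let $y_i$ be the accepted amount of type $i$ minus $T/(4k)$. With the residual $g=\sum_ta_tx_t-Td$,
$$F-\sum_tr_tx_t=\varepsilon\sum_ie_i-\langle g,u^\star\rangle .$$

For $k\ge2$, we have $g=y_0\mathbf 1+\sum_{i\ge1}y_ia_i$ for some scalar $y_0$. Test $g$ against a probability measure with prices $v_i^\circ+\varepsilon\,\mathrm{sign}(y_i)$. This gives $\max_sg(s)\ge\langle g,u^\star\rangle+\varepsilon\sum_{i\ge1}|y_i|$. For $k=1$, we have $(\max_sg)^+-\langle g,u^\star\rangle=|y_1|/2$. In both cases,
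$$F-\sum_tr_tx_t+(\max_sg)^+\ge\varepsilon\sum_{i=1}^k(e_i+|y_i|).\tag{6}$$

**Step 3: The final window.** Let $L=\lfloor1/(7p)\rfloor^2\ge9$, and consider the last $kL\le T$ periods. Let $Z_i$ be the amount of type $i$ accepted before this window, minus $T/(4k)$. Let $H_i$ and $O_i$ count the high and tied requests of type $i$ in the window. The amount accepted in the window is within $O_i+e_i$ of $H_i$, so
$$e_i+|y_i|\ge|Z_i+H_i|-O_i .$$

The binomial variable $H_i$ is independent of $Z_i$ and has variance $\sigma^2\ge L/6\ge1$. Let $Y$ be the difference of two independent copies of $H_i$. Then $\mathbb EY^2=2\sigma^2$ and $\mathbb EY^4\le2\sigma^2+12\sigma^4\le14\sigma^4$. By the triangle and Hölder inequalities,
$$\mathbb E|Z_i+H_i|\ge\frac{\mathbb E|Y|}2\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac\sigma{\sqrt7}\ge\frac{\sqrt L}7 .$$
Also $\mathbb EO_i=Lp/2\le\sqrt L/14$. Therefore $\mathbb E(e_i+|y_i|)\ge\sqrt L/14\ge1/(200p)$. Taking expectations in (6) completes the proof. ∎

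### B.4 Proof of Theorem 2

**Step 1: The hindsight optimum.** On $\mathcal I(k,p)$, let $\Delta=\mathbb E[F-\mathrm{OPT}]$. Lemma 2 gives
$$\mathrm{Reg}_T(\pi)+v(\pi)\ge \frac{k\varepsilon_k}{400p}-\Delta .\tag{7}$$
Consider the event that, for every type $i$,
$$\#\text{high}_i\le T/(4k)\le\#\text{high}_i+\#\text{tied}_i ,$$
and that at least $T/4$ fillers arrive if $k\ge2$. On this event there are fractional decisions with all $e_i=0$ and $g=0$, so $\mathrm{OPT}=F$.

By Chernoff's bound, the event fails with probability at most $(2k+1)e^{-cp^2T/k}$. Moreover $F\le2T$ always. Thus $\Delta\le1/T$ whenever $p^2T/k\ge B:=C_0\log T$, for a suitable absolute $C_0$.

**Step 2: Parameters.** Let $k_\ast\le T$ maximize $k\varepsilon_k\omega_k$. The maximum is at least $1/2$. Choose
$$k=\Big\lceil\frac{k_\ast}{1250B}\Big\rceil,\qquad p=\max\{4\lambda,\sqrt{Bk/T}\}.$$
For $T\ge T_0$ we have $p\le1/25$ and $p^2T/k\ge B\ge1$, and the instance lies in $\Xi_\lambda$. Furthermore $\varepsilon_k\ge\varepsilon_{k_\ast}$, and
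$$k/p=\min\{k/(4\lambda),\sqrt{kT/B}\}\ge c\,k_\ast\omega_{k_\ast}/B .$$
Substituting in (7) proves the first inequality.

For the second, Lemma 1 and the monotonicity of $\omega_k$ give, for every $n\le T$,
$$\mathrm{disc}_n\,\omega_n\le C\sum_{k\le n}\varepsilon_k\omega_k\log^3(en/k)\le C\log^4T\,\max_{k\le T}k\varepsilon_k\omega_k .\qquad∎$$

### B.5 Proof of Theorem 3

Constants in this proof may depend on $\mathcal A$. Lemma 1 gives $\varepsilon_k\le Ck^{\gamma-1}$, so Theorem 1 yields regret $O(T^\gamma/\lambda)$. It remains to prove the lower bound.

**Step 1: Large cubes exist.** For $0<\eta<1$, split the sum in Lemma 1 at $k=\eta n$ to obtain
$$cn^\gamma\le Cn^\gamma\int_0^\eta x^{\gamma-1}\log^3(e/x)\,dx+Cn\,\varepsilon_{\lceil\eta n\rceil}.$$
Fix $\eta$ so small that the first term is at most half the left side. Taking $n=\lceil k/\eta\rceil$ gives $\varepsilon_k\ge ck^{\gamma-1}$ for all $k$.

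Use $\mathcal I(k,1/25)$ with $k=\lfloor T/B\rfloor$, where the constant $B\ge625$ is chosen below. This instance satisfies Assumption 2 with constant $\kappa=1/100\ge\lambda$. By (7), regret plus violation is at least $c_2k^\gamma-\Delta$, where $c_2>0$ does not depend on $B$.

**Step 2: The hindsight optimum.** Each type now arrives only $O(1)$ times on average, so the event used in B.4 is unlikely. We bound $\Delta$ through the dual instead.

Index the $n=3k+1$ atoms of $\mathcal P$ by $z$. Let $\mu_z\ge B/50$ be the expected count of atom $z$, and let $\xi_z$ be $\mu_z$ minus its realized count. For $\|\theta\|_\infty\le1$, the multinomial law gives
$$\mathbb Ee^{\langle\theta,\xi\rangle}\le\exp\Big(\sum_z\mu_z(e^{-\theta_z}-1+\theta_z)\Big)\le\exp\Big(\sum_z\mu_z\theta_z^2\Big).$$
Using $x^+\le e^{\theta x}/\theta$ with $\theta=\kappa/4$, we obtain
$$\mathbb E(|\xi_z|-\kappa\mu_z/2)^+\le(8/\kappa)e^{-\kappa^2\mu_z/16}\le Ce^{-cB}.$$

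Define $g_u$ as in Step 3 of B.2. By (1) and the error bound,
$$F-\mathrm{OPT}=\sup_{u\in\mathcal U}\big\{\langle\xi,g_u\rangle-T(f(u)-f(u^\star))\big\}\le\sup_{u\in\mathcal U}\Big\{\langle\xi,g_u\rangle-\kappa\sum_z\mu_z|g_u(z)|\Big\}.$$
Apply Lemma 4(b) with $\tau=Ak^{\gamma-1}$, where $A$ is a large constant. For large $T$ we have $\tau\le1$. An index $j$ with $\varepsilon_j\ge\tau$ satisfies $j\le\eta_An$, where $\eta_A=(C/A)^{1/(1-\gamma)}$. Therefore
$$\Delta\le Ck^\gamma\int_0^{\eta_A}x^{\gamma-1}\log^2(e/x)\,dx+CAe^{-cB}k^\gamma .$$
Choose first $A$ and then $B$ so that each term is at most $c_2k^\gamma/4$. Regret plus violation is then at least $c_2k^\gamma/2=\Omega(T^\gamma)$. ∎

### B.6 Proof of Corollary 1

The largest discrepancy of $n$ points in $\mathbb R^D$ is $\Theta(n^{1/2-1/(2D)})$ for halfspaces (Alexander, 1990; Matoušek, 1995). It is $O(\log^{D-1/2}n)$ for boxes (Nikolov, 2017). Repeated requests cancel in pairs, and adding $\mathbf 1$ changes the discrepancy by at most one. A small perturbation to rational points preserves every subset cut out by a halfspace. Parts 1 and 2 now follow from Theorems 3 and 1.

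For part 3, by Lemma 1 and Theorems 1 and 3, it suffices to show that $\varepsilon_k=\Theta(k^{-1/2-\beta/D})$. Constants below depend on $\beta$ and $D$.

**Lower bound.** By monotonicity we may take $k$ to be a power of two. Let $H$ be a $k\times k$ Hadamard matrix. Choose $2k$ disjointly supported smooth bumps $\psi_j^\pm$ of width $\Theta(k^{-1/D})$ and height $h=ck^{-\beta/D}$. For small $c$, the functions
$$a_i=\tfrac12+\sum_jH_{ij}(\psi_j^+-\psi_j^-)$$
lie in the class. Probability measures on the peaks realize every price vector $\frac12+hHw$ with $\|w\|_1\le1$. Since $\|w\|_1\le\|Hw\|_2\le\sqrt k\|Hw\|_\infty$, these vectors include a cube of half-width $h/\sqrt k$.

**Upper bound.** Fix $a_1,\dots,a_k$ with $k$ large. Let $\Pi_la$ be the piecewise Taylor polynomial of $a$, of degree $\lceil\beta\rceil-1$, on the dyadic cubes of side $2^{-l}$. Put $R_l=\Pi_l-\Pi_{l-1}$, with $\Pi_{-1}=0$. Each $R_l$ is linear, $a=\sum_lR_la$, and $\|R_la_i\|_\infty\le C2^{-l\beta}$. By equivalence of norms on polynomials of bounded degree, there is a set $E_l$ of $\Theta(2^{lD})$ points such that $\|R_la\|_\infty\le C\max_{E_l}|R_la|$ for every $a$.

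Let $l_0$ be the largest level with $\sum_{l\le l_0}|E_l|\le k/32$, so that $2^{l_0D}=\Theta(k)$. Apply Lemma 6 to the vectors $(R_la_i(s))_{i\le k}$ for $s\in E_l$, with thresholds $C'\sqrt{(l-l_0)^+}$. Its hypothesis holds for large $C'$. Thresholds above $\sqrt k$ impose no restriction, so only finitely many vectors are needed.

We obtain $x$ with $\|x\|_1\ge k/4$ and
$$\Big\|\sum_ix_ia_i\Big\|_\infty\le C\sqrt k\sum_{l>l_0}\sqrt{l-l_0}\;2^{-l\beta}\le Ck^{1/2-\beta/D}.$$
Inequality (2) finishes the proof. ∎

### B.7 Proof of Proposition 1

Let $\mathcal S=\mathbb N\cup\{\infty\}$. Let $\mathcal A$ consist of $\mathbf 1$ and the indicators of single integers. Pairing equal functions shows that $\mathrm{disc}_n\le2$.

Put $k=\lfloor\sqrt T\rfloor$. A filler $(1,\mathbf 1)$ arrives with probability $1/2$. Type $i\le k$ uses the indicator of $i$. It has reward $1$ (high), $1/k$ (tied) or $0$ (low), with probabilities $1/(8k)$, $1/(4k)$ and $1/(8k)$. Set $d=\frac12\mathbb Ea$, and let $u^\star$ be uniform on $\{1,\dots,k\}$. Step 1 of B.3, with $p=1/2$, gives the error bound with $\lambda=1/4$. Step 1 of B.4 gives $\Delta\le1/T$ for large $T$.

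Consider the last $kL$ periods, where $L=\lfloor(\log k)/7\rfloor$. Define $F,y_i,Z_i,H_i$ as in B.3. Let $U_i$ count all requests of type $i$ in the window, and let $m_i$ be the rejected amount of its high requests. Bars denote averages over $i\le k$. Then $Z_i+H_i-m_i\le y_i\le Z_i+U_i$, and the left side of (6) is at least
$$\big(1-\tfrac1k\big)\sum_im_i+\max_iy_i-\bar y\ \ge\ \tfrac12\big(\max_i(Z_i+H_i)-\bar Z-\bar U\big).$$

The vector $H$ is independent of $Z$, and the map $z\mapsto\mathbb E\max_i(z_i+H_i)$ is convex and symmetric. Its value is therefore at least $\bar z+\mathbb E\max_iH_i$. Next,
$$\mathbb P(H_i=2L)\ge(k/2)^{2L}(8k)^{-2L}e^{-L}\ge e^{-7L}\ge1/k .$$
Multinomial counts are negatively associated, so $\max_iH_i\ge2L$ with probability at least $1-(1-1/k)^k\ge1/2$. Finally, $\mathbb E\bar U=L/2$. Regret plus violation is thus at least $L/4-1/T=\Omega(\log T)$. ∎

## C AUXILIARY LEMMAS

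A set $V\subseteq\mathbb R^n$ *$t$-shatters* a coordinate set $I$ if there are levels $h_i$ with the following property. For every $I'\subseteq I$, some $v\in V$ has $v_i\ge h_i+t$ on $I'$ and $v_i\le h_i$ on $I\setminus I'$.

**Lemma 3 (Rudelson & Vershynin, 2006; Theorem 4.4 at a fixed scale).** *There is an absolute $c_0\in(0,1)$ with the following property. If $V\subseteq[-1,1]^n$ does not $c_0$-shatter more than $k$ coordinates, where $1\le k\le n$, then $V$ is covered by $\exp(Ck\log^2(en/k))$ sup-norm balls of radius $1/2$.*

Call $V\subseteq[-16,16]^n$ a *price class* if there are $a_1,\dots,a_n\in\mathcal A$ and $2$-Lipschitz maps $\varphi_i$ such that every element of $V$ has the form $(\varphi_i(\langle a_i,u\rangle))_{i\le n}$, for a signed measure $u$ of total variation at most $8$.

**Lemma 4 (Chaining with an $\ell_1$ offset).** *Let $V$ be a price class, $\xi$ a random vector in $\mathbb R^n$, and $0<\kappa\le1$.*

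*(a) If $\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{8\|\theta\|_2^2}$ for all $\theta$, then*
$$\mathbb E\sup_{v\in V}(\langle\xi,v\rangle-\kappa\|v\|_1)^+\le C\Lambda_\kappa(n).$$

*(b) Let $\mu_i>0$. If $\mathbb Ee^{\langle\theta,\xi\rangle}\le\exp(\sum_i\mu_i\theta_i^2)$ whenever $\|\theta\|_\infty\le1$, then for every $0<\tau\le1$,*
$$\mathbb E\sup_{v\in V}\Big(\langle\xi,v\rangle-\kappa\sum_i\mu_i|v_i|\Big)^+\le\frac C\kappa\sum_{k\le n:\ \varepsilon_k\ge\tau}\varepsilon_k\log^2\frac{en}k+C\tau\sum_i\mathbb E\Big(|\xi_i|-\frac{\kappa\mu_i}2\Big)^+.$$

*Proof.* We work under the hypothesis of (b). Part (a) has this form with $\mu_i=8$ and $\kappa$ replaced by $\kappa/8$.

**Step 1: Entropy.** Put $c_1=c_0/2$ and, for $j\ge1$,
$$k_j=\max\{k\le n:\varepsilon_k\ge c_12^{-j}\}\ge1,\qquad h_j=Ck_j\log^2(en/k_j).$$
Let $K=K(a_1,\dots,a_n)$. If $K$ $t$-shatters a coordinate set, then comparing support functions shows that its projection there contains a cube of side $t$.

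Apply Lemma 3, after rescaling, to the intersection of $K$ with a ball of radius $2^{-j}$. This intersection is covered by $e^{h_j}$ balls of half the radius. Since one ball of radius $1/2$ covers $K$, it is covered by $\exp(\sum_{j\le l}h_j)$ balls of radius $2^{-l-1}$.

Each vector $(\langle a_i,u\rangle)_i$ equals $\alpha y-\alpha'y'$ with $y,y'\in K$, $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le8$. Discretize $\alpha$ and $\alpha'$, and enlarge the constant in $h_j$. Then $V$ has a net of radius $t_l=2^{4-l}$ and size at most $e^{\mathcal H_l-1}$, where $\mathcal H_l=\sum_{j\le l}h_j$ for $l\ge1$. At level $0$ we use the net $\{0\}$.

**Step 2: A chain compatible with the offset.** For $v\in V$, let $z$ be a level-$l$ net point within $t_l$ of $v$. Define
$$v_i^l=(z_i-t_l\,\mathrm{sign}\,z_i)\,\mathbb 1\{|z_i|\ge2t_l\}.$$
Then $v_i^l$ lies between $0$ and $v_i$, and $|v_i-v_i^l|\le3t_l$. Also $v_i^l\ne0$ implies $|v_i|\ge t_l$. The links $w^l=v^l-v^{l-1}$ therefore satisfy
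$$|w^l_i|\le6t_l\,\mathbb 1\{|v_i|\ge t_l\},\qquad \sum_{l\ge1}|w_i^l|\le12|v_i| .$$
Give half the offset to the links and half to $v-v^L$. For every $L\ge0$,
$$\langle\xi,v\rangle-\kappa\sum_i\mu_i|v_i|\le\sum_{l=1}^L\Big(\langle\xi,w^l\rangle-\frac\kappa{24}\sum_i\mu_i|w_i^l|\Big)+3t_L\sum_i\Big(|\xi_i|-\frac{\kappa\mu_i}2\Big)^+.\tag{8}$$

**Step 3: One level.** There are at most $e^{2\mathcal H_l}$ links at level $l$, including an added zero link. For each link $w$ and $0<\eta\le1$, the hypothesis with $\theta=\eta w/(6t_l)$ gives
$$\mathbb E\exp\Big(\frac\eta{6t_l}\Big(\langle\xi,w\rangle-\eta\sum_i\mu_i|w_i|\Big)\Big)\le1 .$$
Hence $\mathbb E\max_w(\langle\xi,w\rangle-\eta\sum_i\mu_i|w_i|)\le12t_l\mathcal H_l/\eta$.

We may take $\eta=\kappa/24$. Alternatively, with $M=\sum_i\mu_i$, we may use $\sum_i\mu_i|w_i|\le6t_lM$ and take $\eta=\min\{1,\sqrt{\mathcal H_l/M}\}$. So the expected maximum of the $l$th summand in (8), including the zero link, is at most $Ct_l\,\chi(\mathcal H_l)$, where
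$$\chi(h)=\min\{h/\kappa,\ h+\sqrt{Mh}\}.$$

**Step 4: Summation.** The function $\chi$ is concave with $\chi(0)=0$, and hence subadditive. Therefore
$$\sum_{l\le L}t_l\chi(\mathcal H_l)\le2\sum_{j\le L}t_j\chi(h_j),\qquad\text{and also}\qquad\sum_{j:\,k_j\ge k}t_j\le C\varepsilon_k .$$

For (a), $M=8n$, so
$$\chi(h_j)\le C\sum_{k\le k_j}\log^2(en/k)\min\{1/\kappa,\sqrt{n/k}\}.$$
Exchange the sums over $j$ and $k$, and let $L\to\infty$.

For (b), use $\chi(h_j)\le(C/\kappa)\sum_{k\le k_j}\log^2(en/k)$. Take the largest $L\ge1$ with $c_12^{-L}\ge\tau$, or $L=0$ if there is none. Then $t_L\le C\tau$, and only indices with $\varepsilon_k\ge\tau$ occur. ∎

**Lemma 5 (Population offset).** *For $u\in\mathcal U$ and $z=(r,a)$, let $g_u(z)=\varphi_z(\langle a,u\rangle)$, where each $\varphi_z$ is $1$-Lipschitz and $|g_u|\le8$. Let $P_n$ be the empirical mean over $n$ i.i.d. requests and $P$ the population mean. For $0<\kappa\le1$,*
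$$n\,\mathbb E\sup_{u\in\mathcal U}\{(P-P_n)g_u-\kappa P|g_u|\}\le C\Lambda_\kappa(n).$$

*Proof.* Put $\tilde g_u=g_u-\frac\kappa2|g_u|$. The expression in braces equals
$$(P-P_n)\tilde g_u-\tfrac\kappa2(P+P_n)|g_u| .$$
By Jensen's inequality, we may replace $P$ by the mean over an independent sample. Swapping paired observations according to uniform signs $\sigma_i$ leaves the offset unchanged. Since $|g_u|\ge\frac23|\tilde g_u|$, the left side of the claim is at most
$$2\,\mathbb E\sup_u\Big\{\sum_i\sigma_i\tilde g_u(z_i)-\frac\kappa3\sum_i|\tilde g_u(z_i)|\Big\}.$$
Given the sample, the vectors $(\tilde g_u(z_i))_i$ form a price class, so Lemma 4(a) applies. ∎

**Lemma 6 (Lovett & Meka, 2015).** *Let $w_1,\dots,w_m\in\mathbb R^k$ and $c_1,\dots,c_m\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$. Then some $x\in[-1,1]^k$ has $|\langle x,w_j\rangle|\le c_j\|w_j\|_2$ for all $j$, and $|x_i|\ge1/2$ for at least $k/2$ indices $i$.*
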